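# EXACT CONTROLLABILITY BY SHADOWS FOR A SEMILINEAR PDE WITH NONLOCAL RADIATION INTERFACE CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which temperature profiles a stationary heat source can produce on a surface $\Sigma$ at positive distance from the heater, when heat is transported by conduction and diffuse-gray radiation. All data are smooth, surface temperatures are positive, and the cavity is convex and contains one opaque convex body of positive curvature. Without the body, the attainable profiles form a meagre set. We prove that its shadows make the elliptic problem exactly controllable. Under a geometric condition on the rays tangent to the body, $L^2$-sources of either sign produce precisely the positive functions in $H^4(\Sigma)$ if $\Sigma$ lies on the wall. If $\Sigma$ lies on the body and the heater also meets the body, the space is $H^5(\Sigma)$. For nontrapping $\Sigma$, the condition is necessary, up to rays through the boundary of the heater or the target. Under box constraints, we obtain a local result. In a strictly convex cavity, an arbitrarily small heater with a small unheated ball in front of it controls the whole wall outside any neighborhood of the heater.

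**Key words.** Exact controllability, reachable set, semilinear elliptic equations, nonlocal radiation, Fourier integral operators, geometric control condition

**AMS subject classifications.** 93B05, 35J65, 35S30, 49J20, 80M50

## 1. Introduction

In the sublimation growth of silicon carbide, a crystal forms inside a closed graphite crucible at more than 2000 K. Its quality depends on the temperature and the temperature gradient at the growing surface. This surface is heated indirectly: the heat is released in the crucible and arrives by conduction and by radiation across the cavity. Meyer, Philip, and Tröltzsch [10] formulated the design of the heat source $u$ as the problem

$$
\text{(P)}\quad
\begin{aligned}
&\text{minimize}&&\frac12\int_{\Omega_g}|\nabla y-z_d|^2+\frac\nu2\int_{\Omega_s}u^2\\
&\text{subject to}&&-\operatorname{div}(\kappa_s\nabla y)=u\ \text{ in }\Omega_s,\qquad -\operatorname{div}(\kappa_g\nabla y)=0\ \text{ in }\Omega_g,\\
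&&&\kappa_g(\partial_ny)_g-\kappa_s(\partial_ny)_s=G(\sigma|y|^3y)\ \text{ on }\Gamma_r,\\
&&&\kappa_s\partial_ny+\varepsilon\sigma|y|^3y=\varepsilon\sigma y_0^4\ \text{ on }\Gamma_0,\\
&\text{and}&&u_a\le u\le u_b .
\end{aligned}
$$

Here, $y$ is the temperature, $\Omega_s$ the solid, $\Omega_g$ the gas, $\Gamma_r$ their interface, and $\Gamma_0$ the outer boundary. The bounds $0\le u_a\le u_b$ belong to $L^\infty(\Omega_s)$. The radiation operator is

$$G=(I-K)(I-(1-\varepsilon)K)^{-1}\varepsilon,\tag{1.1}$$

where $\varepsilon$ is the emissivity and $K$ the view factor operator.

Existence of optimal controls and first order conditions were proved in [10], and extended to state constraints and induction heating in [11, 4]. In the computations of [10], the desired gradient was nearly attained in one example and clearly missed in two others. Optimality conditions do not tell which targets can be attained. We address this question for the temperature and its normal derivative on a piece $\Sigma$ of $\Gamma_r$, with the source confined to a heater $D$ at positive distance from $\Sigma$.

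For an elliptic equation, one expects only a meagre set of targets to be attainable, since solutions are smooth away from the source. This is true for an empty smooth convex cavity (Theorem 4.4). In general, however, the kernel of $K$ contains a discontinuous visibility factor. We show that it carries singularities across the cavity, and that this can be used for control. For smooth data and a convex cavity containing one convex body of positive curvature, the results are the following. They concern states with positive surface temperature.

- Under a *shadow condition* (Definition 3.3), the temperatures on $\Sigma$ produced by sources in $L^2(D)$ are exactly the positive functions in $H^4(\Sigma)$ if $\Sigma$ lies on the wall. If $\Sigma$ lies on the body and $D$ also meets the body, they are those in $H^5(\Sigma)$. No smallness is assumed (Theorem 6.1).
- For nontrapping $\Sigma$, the shadow condition is necessary for this equality, up to the boundaries of $\Sigma$ and $D$ (Theorem 6.2).
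- Under box constraints, the shadow condition gives local exact controllability at smooth controls that stay strictly between the bounds on $D$ (Theorem 6.3). If $D$ meets both the crucible and the body, these results also hold for the normal temperature gradient, with one derivative less (Theorem 6.4).
- In a strictly convex cavity, a small unheated ball in front of any heated piece of the wall enforces the shadow condition for any prescribed $\Sigma$ on the wall away from the heater (Theorem 7.3).

The exponent 4 arises as $3/2+3/2+1$. An $L^2$-source gives an $H^{3/2}$ wall temperature, the shadow gains $3/2$ derivatives, and conduction at the target gains one more.

The global result uses sources of both signs, and the temperature inside the heated solid need not be positive. The constrained result has neither drawback, but it is local. We do not treat corners, several bodies, or the gradient in the whole gas phase. Where the shadow condition fails, we do not exclude controllability with a larger loss of derivatives.

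In heat transfer, prescribing data on a remote surface is known as inverse design, and it is treated by regularization as an ill-posed problem [7, 3]. In imaging, it is well known that occluders improve the conditioning of light transport; see Cohen [2], Thrampoulidis et al. [17], and Saunders et al. [13]. Shadows between parallel planes were described as convolutions in [14], and the irradiation of a convex body by distant light was analyzed with spherical harmonics in [12]. We know of no earlier determination of a reachable set for the stationary conductive-radiative problem.

Three ideas in the proofs come from elsewhere. The treatment of geometric integral transforms as Fourier integral operators goes back to Guillemin and Sternberg [5]. The combination of a condition on rays with compactness and unique continuation follows the work of Bardos, Lebeau, and Rauch [1] on the wave equation. The cancellation of singularities along a chain of mirror points appears in the work of Stefanov and Uhlmann [15] on synthetic aperture radar.

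Section 2 lists the assumptions. Section 3 determines the microlocal structure of $K$ and inverts its leading part. Sections 4 and 5 treat the semilinear and the linearized equation. The controllability theorems follow in Section 6, and Section 7 verifies the shadow condition in examples.

## 2. The mathematical setting

The following assumptions are in force, except that the body is absent in Theorem 4.4.

**(A1)** $\Omega\subset\mathbb R^3$ is a bounded simply connected domain with $C^\infty$ boundary $\Gamma_0$. The cavity $C$ is open and convex, $\overline C\subset\Omega$, and the wall $\Gamma_w=\partial C$ is $C^\infty$. The body $B\subset C$ is compact and convex, and $\Gamma_b=\partial B$ is a $C^\infty$ surface of positive Gaussian curvature. We put

$$\Omega_c=\Omega\setminus\overline C,\quad \Omega_s=\Omega_c\cup\operatorname{int}B,\quad\Omega_g=C\setminus B,\quad\Gamma_r=\Gamma_w\cup\Gamma_b,\quad\Gamma=\Gamma_r\cup\Gamma_0 .$$

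**(A2)** The constant $\sigma$ and the functions $\kappa_s\in C^\infty(\overline\Omega_s)$, $\kappa_g\in C^\infty(\overline\Omega_g)$, $y_0\in C^\infty(\Gamma_0)$, and $\varepsilon\in C^\infty(\Gamma)$ are positive, and $\varepsilon\le1$. We write $\kappa$ for the piecewise defined conductivity.

**(A3)** $M$ is one of the surfaces $\Gamma_w$, $\Gamma_b$. The target $\Sigma\subset M$ is nonempty and open with smooth boundary. The heater $D$ is relatively open in $\overline\Omega_s$, and $\overline D\cap\overline\Sigma=\emptyset$. It meets $\Omega_c$. If $M=\Gamma_b$, it also meets $\operatorname{int}B$. The heated part of the wall is $\Gamma_h=D\cap\Gamma_w$.

**Notation.** We fix an integer $k\ge0$ and use the control space

$$\mathcal U_k=\{v\in H^k(\Omega_s)\mid v=0\text{ a.e. outside }D\}.$$

We set $m=3/2$ if $M=\Gamma_w$, $m=5/2$ if $M=\Gamma_b$, and

$$t=k+3/2,\qquad s=t+m+1 .$$

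Thus $s=k+4$ on the wall and $s=k+5$ on the body. The functions in $H^s(\Sigma)$ that are positive on $\overline\Sigma$ form the set $H^s_+(\Sigma)$.

The unit normal $n$ on $\Gamma$ points out of $\Omega_s$, and $\pi_x$ is the orthogonal projection onto the tangent plane at $x$. On $\Gamma_b$, the shape operator $W_x=dn(x)$ is positive definite. For a surface $X$, we denote by $\dot TX$ its cotangent bundle without the zero section, and we identify covectors with tangent vectors. A covector $\gamma=(x,\xi)$ *lies over* a set if $x$ belongs to that set. Function spaces are complexified where necessary.

## 3. Auxiliary results

Section 3.1 introduces the maps along which singularities travel. In Section 3.2, we show that the leading part of $K$ is a sum of two Fourier integral operators associated with these maps. Such sums are studied in Section 3.3.

### 3.1. The silhouette maps

For $(x,\xi)\in\dot T\Gamma_w$, consider the function

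$$\ell_{x,\xi}(q)=\frac{\xi\cdot(q-x)}{n(x)\cdot(q-x)}$$

on the half-space $n(x)\cdot(q-x)>0$, which contains $C$. It is constant on rays from $x$. Let $c_-<c_+$ be its minimum and maximum on $B$, and put $\eta_\pm=\xi-c_\pm n(x)$. Since

$$\ell_{x,\xi}(q)-c=\frac{(\xi-c\,n(x))\cdot(q-x)}{n(x)\cdot(q-x)},\tag{3.1}$$

the plane through $x$ with normal $\eta_\pm$ supports $B$. By the curvature assumption, it touches $B$ at a single point $p_\pm(x,\xi)$. This point is a nondegenerate extremum of $\ell_{x,\xi}$ on $\Gamma_b$, so it depends smoothly on $(x,\xi)$. Formula (3.1) also shows that, for $p\in\Gamma_b$,

$$p=p_\pm(x,\xi)\iff n(p)\cdot(p-x)=0\ \text{ and }\ \pi_xn(p)\text{ is a positive multiple of }\pm\xi .\tag{3.2}$$

**Definition 3.1.** *The silhouette maps $\chi_\pm:\dot TM\to\dot T\Gamma_w$ are defined as follows. If $M=\Gamma_w$, let $z_\pm$ be the point where the ray from $x$ through $p_\pm(x,\xi)$ leaves $C$, and put*

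$$\chi_\pm(x,\xi)=\Big(z_\pm,\ -\frac{|p_\pm-x|}{|z_\pm-p_\pm|}\,\pi_{z_\pm}\eta_\pm\Big).$$

*If $M=\Gamma_b$, choose $\mu_-<0<\mu_+$ such that $z_\pm=x+\mu_\pm W_x^{-1}\xi\in\Gamma_w$, and put*

$$\chi_\pm(x,\xi)=\big(z_\pm,\ -\mu_\pm^{-1}\pi_{z_\pm}n(x)\big).$$

In both cases, the projected vector is orthogonal to $z_\pm-x$, which is transversal to $\Gamma_w$ at $z_\pm$. Hence its projection is not zero.

**Lemma 3.2.** *The maps $\chi_\pm$ are homogeneous diffeomorphisms, and $\chi_-=\chi_+^{-1}$ if $M=\Gamma_w$. There is $d_0>0$ such that the return map*

$$\tau=\chi_-^{-1}\circ\chi_+:\dot TM\to\dot TM$$

*moves every base point by at least $d_0$.*

*Proof:* Let $(z,\zeta)=\chi_\pm(x,\xi)$. If $M=\Gamma_w$, then (3.2) gives $p_\mp(z,\zeta)=p_\pm(x,\xi)=:p$. The vector $\eta_\mp(z,\zeta)$ is the multiple of $n(p)$ with projection $\zeta$, so it equals $-|p-x|\,|z-p|^{-1}\eta_\pm(x,\xi)$. Therefore $\chi_\mp(z,\zeta)=(x,\xi)$.

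If $M=\Gamma_b$, then (3.2) shows that a smooth inverse of $\chi_\pm$ is given by $x=p_\mp(z,\zeta)$ and $\xi=\mu^{-1}W_x(z-x)$, where $\pi_zn(x)=-\mu\zeta$.

In both cases, the base points of $\chi_+^{-1}(z,\zeta)$ and $\chi_-^{-1}(z,\zeta)$ lie on different open rays from $z$. The last claim follows by compactness. ∎

**Definition 3.3.** *Let $X\subset M$ and $X'\subset\Gamma_w$. The pair $(X,X')$ satisfies the* shadow condition *if, for every $\gamma\in\dot TM$ over $X$, there are a sign $\pm$ and an integer $j\ge0$ such that*

$$\chi_\pm\tau^{\pm i}\gamma\ \text{ lies over }X'\text{ for }0\le i\le j,\qquad \tau^{\pm(j+1)}\gamma\ \text{ does not lie over }X.\tag{3.3}$$

*The set $X$ is* nontrapping *if no forward or backward half-orbit of $\tau$ stays over $X$.*

The meaning of (3.3) is as follows. An oscillation at $\gamma$ can be generated by heating at $\chi_+\gamma$. This also generates an unwanted oscillation at $\tau\gamma$, which is removed by heating at $\chi_+\tau\gamma$. One continues until the error has left the target.

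### 3.2. The nonlocal radiation operator

The operator $K$ on $\Gamma_r$ has the symmetric nonnegative kernel $\Xi\,\omega_0$, where

$$\omega_0(x,z)=\frac{[n(x)\cdot(z-x)]\,[n(z)\cdot(x-z)]}{\pi|x-z|^4}.$$

The visibility factor $\Xi(x,z)$ is 1 if the open segment between $x$ and $z$ lies in $\Omega_g$, and 0 otherwise. One has $K1=1$, so $K$ has norm 1 on every $L^p(\Gamma_r)$; see [18] and [10, Lemma 3.2]. Subscripts denote blocks: for instance, $K_{bw}$ maps functions on $\Gamma_w$ to functions on $\Gamma_b$.

We recall some facts from [6, Sections 25.2, 25.3]. Let $X,X'$ be closed surfaces and $\chi:\dot TX\to\dot TX'$ a homogeneous canonical diffeomorphism. Let $I^\mu(\chi)$ be the class of Fourier integral operators of order $\mu$ from $X'$ to $X$ whose canonical relation is the graph of $\chi$. The sign $\equiv$ means equality up to an operator with smooth kernel.

- **(F1)** Each $F\in I^\mu(\chi)$ is bounded from $H^r(X')$ to $H^{r-\mu}(X)$ for all $r$.
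- **(F2)** If $F_i\in I^{\mu_i}(\chi_i)$, then $F_1F_2\in I^{\mu_1+\mu_2}(\chi_2\circ\chi_1)$, and products of elliptic operators are elliptic. The class $I^\mu(\mathrm{id})$ consists of the pseudodifferential operators of order $\mu$.
- **(F3)** An elliptic $F\in I^\mu(\chi)$ has a parametrix $F^\sharp\in I^{-\mu}(\chi^{-1})$, with $FF^\sharp\equiv I$ and $F^\sharp F\equiv I$.
- **(F4)** If $\Pi,\Pi'$ are pseudodifferential operators with microsupports in closed cones $V,V'$, and $\chi(V)\cap V'=\emptyset$, then $\Pi F\Pi'\equiv0$.

**Theorem 3.4.** *We have $K_{Mw}=F_++F_-+K_0$ with elliptic $F_\pm\in I^{-m}(\chi_\pm)$. The operator $K_0$ is pseudodifferential of order $-2$ if $M=\Gamma_w$, and it has a smooth kernel if $M=\Gamma_b$. Moreover, $K_{bb}=0$, and $K_{wb}:H^r(\Gamma_b)\to H^{r+5/2}(\Gamma_w)$ is bounded for all $r$.*

*Proof:* Let first $M=\Gamma_w$. In a chart in which $z$ corresponds to $x+h$, both factors in the numerator of $\omega_0$ are smooth and $O(|h|^2)$. Hence $|\partial_x^\alpha\partial_h^\beta\omega_0|\le c|h|^{-|\beta|}$. Localize near the diagonal, decompose dyadically in $|h|$, and take the Fourier transform in $h$. For large $J$, the derivatives $\partial_x^\alpha\partial_\xi^\beta$ of the result are bounded by

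$$c\sum_{j\ge0}2^{-j(2+|\beta|)}(1+2^{-j}|\xi|)^{-J}\le c\,(1+|\xi|)^{-2-|\beta|}.$$

Thus $\omega_0$ is the kernel of a pseudodifferential operator of order $-2$ on $\Gamma_w$.

Let $d_B$ be the signed distance to $\Gamma_b$, negative inside $B$, and put

$$\Phi(x,z)=\min_{0\le\vartheta\le1}d_B\big((1-\vartheta)x+\vartheta z\big).$$

The kernel of $K_{ww}$ is $\omega_0\mathbf 1_{\{\Phi>0\}}$. The set $Z=\{\Phi=0\}$ consists of the chords tangent to $B$. It is compact and misses the diagonal, and $\omega_0>0$ on $Z$.

For $(x,z)\in Z$, the minimum is attained at a single $\vartheta\in(0,1)$, which corresponds to the point of tangency $p$. The second derivative in $\vartheta$ there is $(z-x)\cdot W_p(z-x)>0$. Hence $\Phi$ is smooth near $Z$, and on $Z$

$$d_x\Phi=(1-\vartheta)\,\pi_xn(p)\ne0,\qquad d_z\Phi=\vartheta\,\pi_zn(p)\ne0 .$$

Put $\xi=\lambda\, d_x\Phi$ with $\pm\lambda>0$. By (3.2), $p=p_\pm(x,\xi)$ and $\eta_\pm=\lambda(1-\vartheta)n(p)$. Every $(x,\xi)$ arises in this way, and $\vartheta/(1-\vartheta)=|p-x|/|z-p|$. Therefore

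$$\{(x,\lambda\, d_x\Phi;\ z,-\lambda\, d_z\Phi)\mid (x,z)\in Z,\ \pm\lambda>0\}=\operatorname{graph}\chi_\pm .\tag{3.4}$$

The left-hand side is a half of the twisted conormal bundle of $Z$, so $\chi_\pm$ is canonical.

Let $\beta$ be a cutoff that is supported near $Z$ and equals 1 on a smaller neighborhood. The kernel $(1-\beta)\omega_0\mathbf 1_{\{\Phi>0\}}$ is smooth off the diagonal and equals $\omega_0$ near it. The rest is

$$\beta\omega_0\mathbf 1_{\{\Phi>0\}}=\frac1{2\pi}\int_{\mathbb R}e^{i\lambda\Phi}\,\beta\omega_0\,(i\lambda+0)^{-1}\,d\lambda .\tag{3.5}$$

Bounded $\lambda$ contribute a smooth kernel. The ranges $\lambda\to\pm\infty$ give Fourier integral operators $F_\pm$ with the canonical relations (3.4). They have one phase variable and an elliptic amplitude of order $-1$, so their order is $-1+\frac12-\frac{2+2}4=-\frac32$.

Now let $M=\Gamma_b$, and put $\Phi(x,z)=n(x)\cdot(z-x)$. The kernel of $K_{bw}$ is $\max\{\Phi,0\}$ times a smooth positive function. On $Z=\{\Phi=0\}$, we have $d_x\Phi=W_x(z-x)$ and $d_z\Phi=\pi_zn(x)$. Thus (3.4) holds again, with $\mu_\pm=1/\lambda$. The factor $(i\lambda+0)^{-1}$ in (3.5) becomes $(i\lambda+0)^{-2}$, which gives the order $-5/2$.

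Finally, $K_{wb}$ is the transpose of $K_{bw}$, and $K_{bb}=0$ by convexity. ∎

With $\rho=1-\varepsilon$, formula (1.1) reads

$$G=\varepsilon-\mathcal H,\qquad \mathcal H=\varepsilon K(I-\rho K)^{-1}\varepsilon .$$

By the Neumann series, $\mathcal H$ is symmetric and preserves positivity. Since $(I-\rho K)1=\varepsilon$, we have $\mathcal H1=\varepsilon$ on $\Gamma_r$. We extend $\mathcal H$ by zero to functions on $\Gamma$, so that $G=\varepsilon$ on $\Gamma_0$.

**Corollary 3.5.** *For $r\ge0$, the operator $\mathcal H:H^r(\Gamma)\to H^{r+3/2}(\Gamma)$ is bounded, and*

$$(\mathcal Hw)|_M=\varepsilon(F_++F_-)(\varepsilon w|_{\Gamma_w})+R_0w$$

*with a bounded operator $R_0:H^r(\Gamma)\to H^{r+m+1/2}(M)$.*

*Proof:* By Theorem 3.4, $K$ gains $3/2$ derivatives on $\Gamma_r$ and $m$ derivatives on $M$. The identity

$$(I-\rho K)^{-1}=\sum_{i<J}(\rho K)^i+(\rho K)^J(I-\rho K)^{-1}$$

with large $J$ shows that the inverse is bounded on $H^r$. Now write $\mathcal H=\varepsilon K\varepsilon+\varepsilon K\rho K(I-\rho K)^{-1}\varepsilon$. The second term gains $m+3/2$ derivatives on $M$, and Theorem 3.4 describes the first. ∎

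### 3.3. A sum of two Fourier integral operators

**Lemma 3.6.** *Let $P_\pm\in I^{-\mu}(\chi_\pm)$ be elliptic, and let $P=P_++P_-$.*

*(i) Suppose that $(\overline\Sigma,\Gamma_h)$ satisfies the shadow condition. Then there is an operator $Q$, bounded from $H^{r+\mu}(M)$ to $H^r(\Gamma_w)$ for all $r$, whose values are supported in a fixed compact subset of $\Gamma_h$, such that $g\mapsto(PQg-g)|_\Sigma$ is continuous into $C^\infty(\overline\Sigma)$.*

*(ii) Suppose that $\Sigma$ is nontrapping and that $(\Sigma,\overline D\cap\Gamma_w)$ violates the shadow condition. Then there are $\psi_0\in C_c^\infty(\Gamma_w\setminus\overline D)$ and an operator $Y$, bounded from $H^r(\Sigma)$ to $H^r(M)$ for all $r$, such that $Y\big((P(1-\psi_0)w)|_\Sigma\big)$ is smooth for every distribution $w$. For no $r$ does $Y$ map $H^r(\Sigma)$ into $H^{r+1/2}(M)$.*

*Proof:* (i) For the pair $(\overline\Sigma,\Gamma_h)$, condition (3.3) with a given sign and a given $j$ is open and conic in $\gamma$. By compactness, there are finitely many pseudodifferential operators $\Pi_l$ of order 0 with two properties. Their sum is, modulo smoothing operators, a cutoff function equal to 1 near $\overline\Sigma$. On the microsupport $V_l$ of $\Pi_l$, condition (3.3) holds with one sign and one $j$.

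Suppose that this sign is $+$. Put $U=P_-P_+^\sharp\in I^0(\tau^{-1})$, so that $PP_+^\sharp\equiv I+U$. Choose $\psi\in C_c^\infty(\Gamma_h)$ equal to 1 near the base points of $\chi_+\tau^iV_l$ for $0\le i\le j$, and set

$$Q_l=\psi P_+^\sharp\sum_{i=0}^j(-U)^i\,\Pi_l .$$

By (F4), omitting $\psi$ changes $Q_l$ by a smoothing operator. Hence

$$PQ_l\equiv\Pi_l-(-U)^{j+1}\Pi_l .$$

The last term is smoothing near $\overline\Sigma$, because no point of $\tau^{j+1}V_l$ lies over $\overline\Sigma$. For the sign $-$, exchange $P_+$ and $P_-$. Then $Q=\sum_lQ_l$ has the required properties.

(ii) Let the condition fail at $\gamma_0$. Both half-orbits of $\gamma_0$ leave $\Sigma$. Hence there are $i_\pm\ge0$ such that $\tau^i\gamma_0$ lies over $\Sigma$ for $-i_-\le i\le i_+$, while $\chi_\pm\tau^{\pm i_\pm}\gamma_0$ do not lie over $\overline D$. For $\gamma=\tau^{-i_-}\gamma_0$, there is thus a $j\ge0$ such that

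$$\gamma,\tau\gamma,\dots,\tau^j\gamma\ \text{ lie over }\Sigma,\qquad \chi_-\gamma,\ \chi_+\tau^j\gamma\ \text{ do not lie over }\overline D.\tag{3.6}$$

Take $j$ minimal. For $1\le i\le j$, the covector $\tau^i\gamma$ is then not a positive multiple of $\gamma$. Otherwise $\chi_+\tau^{i-1}\gamma=\chi_-\tau^i\gamma$ would not lie over $\overline D$, contradicting minimality.

Choose a closed conic neighborhood $V$ of $\gamma$ on which (3.6) holds and for which $\tau^iV\cap V=\emptyset$, $1\le i\le j$. Let $\Pi$ be of order 0, microsupported in $V$, and elliptic at $\gamma$. Let $\psi\in C_c^\infty(\Sigma)$ equal 1 near the base points of $V,\dots,\tau^jV$. With $\tilde U=P_+P_-^\sharp\in I^0(\tau)$, put

$$Y=\Pi\sum_{i=0}^j(-\tilde U)^i\,\psi .$$

Since $P\equiv(I+\tilde U)P_-$, property (F4) gives

$$YP\equiv\Pi P_--\Pi(-\tilde U)^{j+1}P_- .$$

The two terms are associated with $\chi_-$ and $\chi_-\tau^{j+1}=\chi_+\tau^j$. By (3.6), we can take $\psi_0\in C_c^\infty(\Gamma_w\setminus\overline D)$ equal to 1 near the base points of $\chi_-V\cup\chi_+\tau^jV$. Then $YP(1-\psi_0)\equiv0$.

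Finally, $Y\Pi\equiv\Pi^2$ by (F4). The operator $\Pi^2$ is elliptic at $\gamma$, so it is not compact on $H^r(M)$. By the closed graph theorem, it does not map $H^r(M)$ into $H^{r+1/2}(M)$. ∎

## 4. The semilinear equation

We now reduce the state equation to $\Gamma$ and determine the regularity of its solutions. A weak solution is a function $y\in H^1(\Omega)$ with trace in $L^5(\Gamma)$ such that

$$\int_\Omega\kappa\nabla y\cdot\nabla\varphi+\int_\Gamma G(\sigma|y|^3y)\,\varphi=\int_{\Omega_s}u\varphi+\int_\Gamma f_0\,\varphi\tag{4.1}$$

for all $\varphi$ in the same space. Here, $f_0=\varepsilon\sigma y_0^4$ on $\Gamma_0$ and $f_0=0$ on $\Gamma_r$. The following result is known; connectedness of $\Gamma_r$ plays no role in it.

**Theorem 4.1** ([8], [10, Theorems 4.1–4.3]). *For $u\in L^2(\Omega_s)$, there is exactly one weak solution $y(u)$. On $\Omega$ and on $\Gamma$, it satisfies $|y(u)|\le c(1+\|u\|_{L^2(\Omega_s)})$. If $u\ge0$, then $y(u)\ge\min y_0>0$.*

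For a function $\theta$ on $\Gamma$, let $E\theta$ be its extension with $\operatorname{div}(\kappa\nabla E\theta)=0$ in $\Omega_s\cup\Omega_g$. Define $\Lambda$ by

$$\langle\Lambda\theta,\varphi\rangle=\int_\Omega\kappa\nabla E\theta\cdot\nabla E\varphi .$$

This is the sum of the Dirichlet-to-Neumann maps of $\Omega_c$, $\Omega_g$, and $B$. It is a nonnegative, symmetric, elliptic pseudodifferential operator of order 1 on $\Gamma$ [16, Chapter 7]. Hence $A=\Lambda+I$ has an elliptic pseudodifferential inverse of order $-1$. Blocks between different components of $\Gamma$ are smoothing.

Let $y_u\in H_0^1(\Omega_s)$ solve $-\operatorname{div}(\kappa_s\nabla y_u)=u$, extended by zero to $\Omega_g$. Put $E^*u=-\kappa_s\partial_ny_u$, so that $\langle E^*u,\varphi\rangle=\int_{\Omega_s}uE\varphi$. By elliptic regularity, $E^*$ is continuous from $H^k(\Omega_s)$ to $H^{t-1}(\Gamma)$ and from $\mathcal U_k$ to $C^\infty(\Gamma\setminus\overline D)$.

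Testing (4.1) with functions vanishing on $\Gamma$ and with functions $E\varphi$ shows that it is equivalent to $y=E\theta+y_u$ and

$$\mathcal N(\theta):=\Lambda\theta+G(\sigma|\theta|^3\theta)-f_0=E^*u .\tag{4.2}$$

The operators $P_\pm=(A^{-1})_{MM}\,\varepsilon F_\pm\in I^{-m-1}(\chi_\pm)$ are elliptic. With $P=P_++P_-$, Corollary 3.5 gives

$$(A^{-1}\mathcal Hw)|_M=P(\varepsilon w)+Rw,\qquad R:H^t(\Gamma)\to H^{s+1/2}(M)\ \text{bounded}.\tag{4.3}$$

The argument of $P$ is always understood to be restricted to $\Gamma_w$.

Let $\Gamma'$ be the union of the boundaries of those components of $\Omega_s$ that meet $D$. By (A3), either $\Gamma'=\Gamma$, or $M=\Gamma_w$ and $\Gamma\setminus\Gamma'=\Gamma_b$.

**Lemma 4.2.** *(i) On the functions $f\in H^{t-1}(\Gamma)$ supported in a fixed compact subset of $\Gamma_h$, there is a bounded linear map $f\mapsto v\in\mathcal U_k$ with $E^*v=f$.*

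*(ii) The functions $E^*v$ with $v\in C_c^\infty(D\cap\Omega_s)$ vanish outside $\Gamma'$ and are dense in $H^r(\Gamma')$ for every $r\ge0$.*

*Proof:* (i) The trace theorem provides $\varphi\in H^{k+2}(\Omega_s)$, linear and bounded in $f$, with $\varphi=0$ and $-\kappa_s\partial_n\varphi=f$ on $\Gamma$. Multiply $\varphi$ by a cutoff that is supported in $D$ and equals 1 near the compact set. This preserves both traces. Now take $v=-\operatorname{div}(\kappa_s\nabla\varphi)$.

(ii) The first claim holds because $y_v=0$ in a component that does not meet $D$. If $p\in H^{-r}(\Gamma')$ annihilates all $E^*v$, then $Ep=0$ in $D\cap\Omega_s$. By unique continuation, $Ep$ vanishes in every component of $\Omega_s$ that meets $D$. Since $p$ is the distributional trace of $Ep$ [9, Chapter 2], we get $p=0$. ∎

**Lemma 4.3.** *Let $v\in\mathcal U_k$ and $f\in H^{s-1}(\Gamma)$, and let $\theta\in H^{1/2}(\Gamma)\cap L^\infty(\Gamma)$ be a nonnegative solution of $\mathcal N(\theta)=f+E^*v$. Then*

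$$\theta\in H^t(\Gamma)\cap H^{t+1}_{\rm loc}(\Gamma\setminus\overline D)\cap H^s_{\rm loc}(M\setminus\overline D).\tag{4.4}$$

*If $v=0$, then $\theta\in H^s(\Gamma)$. If a family of such solutions is $C^1$ in $(v,f)$ with values in $H^t(\Gamma)$, then it is $C^1$ with values in each space in (4.4).*

*Proof:* With $w=\sigma\theta^4$, the equation reads

$$\theta=A^{-1}\big(f+f_0+E^*v+\theta-\varepsilon w+\mathcal Hw\big).\tag{4.5}$$

The spaces $H^r\cap L^\infty$ are algebras. Hence $\theta\in H^r(\Gamma)$ implies $\theta\in H^{\min\{r+1,t\}}(\Gamma)$, and $t$ can be replaced by $s$ if $v=0$. This proves the global claims.

The bracket in (4.5) now belongs to $H^t_{\rm loc}(\Gamma\setminus\overline D)$. As $A^{-1}$ is pseudolocal, the second inclusion in (4.4) follows. On $M\setminus\overline D$, all terms of the bracket except $\theta-\varepsilon w$ belong to $H^{s-1}_{\rm loc}$, by Corollary 3.5. Hence $\theta\in H^r_{\rm loc}$ implies $\theta\in H^{\min\{r+1,s\}}_{\rm loc}$ there, which gives the third inclusion.

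Each of these local steps is a composition of continuous linear and polynomial maps, so it preserves $C^1$ dependence. ∎

Only the shadows stop this iteration at the exponent $s$. Without them, the situation is as follows.

**Theorem 4.4.** *Let $B=\emptyset$, $M=\Gamma_w$, and $\bar u\in C^\infty(\overline\Omega_s)$. Consider the controls $u\in\bar u+\mathcal U_0$ with $y(u)\ge0$ on $\Gamma$. Bounded sets of such controls yield relatively compact sets of traces $y(u)|_\Sigma$ and $(\partial_ny(u))_g|_\Sigma$ in $C^\infty(\overline\Sigma)$. In particular, the attainable traces are meagre in $C^\infty(\overline\Sigma)$ and in every $H^r(\Sigma)$.*

*Proof:* Now $K$ has the kernel $\omega_0$, so it is pseudodifferential by the proof of Theorem 3.4. So are the inverse of the elliptic operator $I-\rho K$ and the operator $\mathcal H$. For bounded controls, Theorem 4.1 and (4.5) bound $\theta$ in $H^1(\Gamma)$, and then in $H^{3/2}(\Gamma)$. Since $\mathcal H$ is pseudolocal, the local iteration bounds $\theta$ in $H^r_{\rm loc}(\Gamma\setminus\overline D)$ for every $r$. The same follows for the normal derivative. Bounded subsets of $C^\infty(\overline\Sigma)$ are relatively compact, and compact subsets of the spaces in question have empty interior. ∎

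For the global result, we need a reference function that has the desired trace and solves the equation on an unheated body.

**Lemma 4.5.** *For every $h\in H^s_+(\Sigma)$, there is a positive $\bar\theta\in H^s(\Gamma)$ with $\bar\theta=h$ on $\Sigma$ and $\mathcal N(\bar\theta)=0$ on $\Gamma\setminus\Gamma'$.*

*Proof:* Extend $h$ to a positive function in $H^s(\Gamma')$. If $\Gamma'=\Gamma$, this is all that is needed. Otherwise, let $h_0$ and $h_1$ be the minimum and maximum of the extension, and let $\mu=4\sigma h_1^3$.

Take $\varphi\in L^2(\Gamma_b)$ with $h_0\le\varphi\le h_1$, and extend it by $h$ on $\Gamma'$. On $\Gamma_b$, put

$$g=\mu\varphi-\varepsilon\sigma\varphi^4+\mathcal H(\sigma\varphi^4).$$

This expression is monotone in the extended function $\varphi$, and it equals $\mu c$ if that function is a constant $c$. Hence $\mu h_0\le g\le\mu h_1$.

By the Lax–Milgram lemma, there is a unique $\theta\in H^{1/2}(\Gamma)$ with $\theta=h$ on $\Gamma'$ and $(\Lambda+\mu)\theta=g$ on $\Gamma_b$. Testing with $(E\theta-h_1)^+$ and $(h_0-E\theta)^+$ gives $h_0\le\theta\le h_1$. The map $\varphi\mapsto\theta|_{\Gamma_b}$ is continuous and compact in $L^2(\Gamma_b)$, so Schauder's theorem yields a fixed point $\bar\theta$. It satisfies $\Lambda\bar\theta=-G(\sigma\bar\theta^4)$ on $\Gamma_b$. Since $G$ is bounded on every $H^r(\Gamma)$, $r\ge0$, elliptic regularity gives $\bar\theta\in H^s(\Gamma)$ by iteration. ∎

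## 5. The linearized equation

In this section, we fix a positive $\bar\theta\in H^s(\Gamma)$ and put $a=4\sigma\bar\theta^3$. The derivative of $\mathcal N$ at $\bar\theta$ is

$$L\theta=\Lambda\theta+G(a\theta).$$

Its invertibility was an assumption in [10]; for a proof in a related model, see [4]. We include a short proof of the version needed here.

**Lemma 5.1.** *Let $\Gamma''$ be $\Gamma$ or $\Gamma_b$, and extend functions on $\Gamma''$ by zero. For $0\le r\le s-1$, the map $\theta\mapsto(L\theta)|_{\Gamma''}$ is an isomorphism from $H^{r+1}(\Gamma'')$ onto $H^r(\Gamma'')$.*

*Proof:* The map is a compact perturbation of a symmetric elliptic operator, so it is Fredholm of index zero. It therefore suffices to prove surjectivity for $r=0$, which implies injectivity for all $r\ge0$.

Let $p\in L^2(\Gamma'')$ annihilate the range. Then $\Lambda p+a\,Gp=0$ on $\Gamma''$, and iteration gives $p\in H^4(\Gamma)\subset C^{2,1/2}(\Gamma)$. Suppose that $p$ has a positive maximum. Every maximum point $x$ belongs to $\Gamma''$ and satisfies $\Lambda p(x)\ge0$ and $Gp(x)\ge0$, so both numbers vanish.

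Since $Gp=\varepsilon p$ on $\Gamma_0$, we have $x\notin\Gamma_0$. By Hopf's lemma, $Ep$ is constant in both subdomains adjacent to $x$. One of them is $\Omega_g$, so the maximum is attained on $\Gamma_w$. Then $Ep$ is also constant in $\Omega_c$, and the maximum is attained on $\Gamma_0$, a contradiction. The same argument applies to $-p$. Hence $p=0$. ∎

By Lemma 5.1, $\mathcal N:H^t(\Gamma)\to H^{t-1}(\Gamma)$ is a local diffeomorphism at $\bar\theta$. For small $(v,e)\in\mathcal U_k\times H^{s-1}(\Gamma)$, the equation

$$\mathcal N(\theta)=\mathcal N(\bar\theta)+E^*v+e\tag{5.1}$$

thus has a positive solution $\theta(v,e)$ near $\bar\theta$. By Lemma 4.3, the map $\Psi(v,e)=\theta(v,e)|_\Sigma$ is $C^1$ with values in $H^s(\Sigma)$. Its derivative with respect to $v$ at the origin is

$$Tv=\theta_v|_\Sigma,\qquad\theta_v=L^{-1}E^*v .$$

The same lemma shows that $v\mapsto\theta_v$ is continuous into the spaces (4.4).

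**Theorem 5.2.** *If $(\overline\Sigma,\Gamma_h)$ satisfies the shadow condition, then $T:\mathcal U_k\to H^s(\Sigma)$ is onto.*

*Proof:* We first show that the range is closed. We have

$$\theta_v=A^{-1}E^*v+A^{-1}\big((1-\varepsilon a)\theta_v\big)+A^{-1}\mathcal H(a\theta_v).$$

Hence $v\mapsto\theta_v-A^{-1}E^*v$ is bounded into $H^{t+1}(\Gamma)$. The first two terms on the right are continuous into $H^{s+1}_{\rm loc}(M\setminus\overline D)$. By (4.3),

$$v\mapsto\theta_v-P(\varepsilon a\,A^{-1}E^*v)\quad\text{is continuous into }H^{s+1/2}_{\rm loc}(M\setminus\overline D).\tag{5.2}$$

In particular, this map is compact into $H^s(\Sigma)$.

Given $g\in H^s(\Sigma)$, apply a bounded extension operator to $M$ and then the operator $Q$ of Lemma 3.6(i). This gives $w\in H^t(\Gamma)$, supported in a fixed compact subset of $\Gamma_h$. Let $\psi\in C_c^\infty(\Gamma_h)$ equal 1 near that set. By Lemma 4.2(i), there is $v=Q_1g\in\mathcal U_k$, linear and bounded in $g$, with

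$$E^*v=\psi A\big(w/(\varepsilon a)\big).$$

Since $A$ is pseudolocal, the difference

$$w-\varepsilon a\,A^{-1}E^*v=\varepsilon a\,A^{-1}(1-\psi)A\big(w/(\varepsilon a)\big)$$

depends compactly on $g$ with values in $H^t(\Gamma)$. By (5.2) and Lemma 3.6(i), the operator $TQ_1-I$ is compact on $H^s(\Sigma)$. Hence the range of $T$ contains a closed subspace of finite codimension, and so it is closed.

It remains to prove density. Extend $g\in H^s(\Sigma)$ to $\theta\in H^s(\Gamma')$. If $\Gamma'\neq\Gamma$, use Lemma 5.1 with $\Gamma''=\Gamma_b$ to define $\theta$ on $\Gamma_b$ such that $L\theta=0$ there. Then $L\theta\in H^{s-1}(\Gamma)$ vanishes outside $\Gamma'$. By Lemma 4.2(ii), there are $v_j\in\mathcal U_k$ with $E^*v_j\to L\theta$ in $H^{s-1}(\Gamma)$. Lemma 5.1 gives $\theta_{v_j}\to\theta$ in $H^s(\Gamma)$, so $Tv_j\to g$. ∎

**Corollary 5.3.** *Under the assumption of Theorem 5.2, there are $\delta,c>0$, depending on $\bar\theta$, with the following property. If*

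$$d:=\|h-\bar\theta\|_{H^s(\Sigma)}+\|e\|_{H^{s-1}(\Gamma)}<\delta,$$

*then $\Psi(v,e)=h$ for some $v\in\mathcal U_k$ with $\|v\|_{H^k(\Omega_s)}\le cd$.*

*Proof:* As $\mathcal U_k$ is a Hilbert space, $T$ has a bounded right inverse $T^\dagger$. Apply the implicit function theorem to the equation $\Psi(T^\dagger g,e)=h$ for $g\in H^s(\Sigma)$. ∎

## 6. Necessary and sufficient controllability conditions

We can now determine the reachable set

$$\mathcal R_k=\Big\{y(u)|_\Sigma\ \Big|\ u\in\mathcal U_k,\ \operatorname*{ess\,inf}_\Gamma y(u)>0\Big\}.$$

Recall that $s=k+4$ if $\Sigma\subset\Gamma_w$, and $s=k+5$ if $\Sigma\subset\Gamma_b$.

### 6.1. The reachable set

**Theorem 6.1.** *Assume (A1)–(A3). If $(\overline\Sigma,\Gamma_h)$ satisfies the shadow condition, then*

$$\mathcal R_k=H^s_+(\Sigma).$$

*Proof:* Lemma 4.3 gives $\mathcal R_k\subset H^s_+(\Sigma)$. Conversely, let $h\in H^s_+(\Sigma)$, and take $\bar\theta$ from Lemma 4.5 and $\delta$ from Corollary 5.3. The function $\mathcal N(\bar\theta)\in H^{s-1}(\Gamma)$ vanishes outside $\Gamma'$. By Lemma 4.2(ii), there is $v_0\in C_c^\infty(D\cap\Omega_s)$ such that $e=E^*v_0-\mathcal N(\bar\theta)$ has norm less than $\delta$ in $H^{s-1}(\Gamma)$.

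Corollary 5.3 yields $v\in\mathcal U_k$ and a positive solution $\theta$ of (5.1) with $\theta=h$ on $\Sigma$. By the choice of $e$, equation (5.1) reads $\mathcal N(\theta)=E^*(v_0+v)$. By (4.2) and uniqueness, $\theta$ is the trace of $y(v_0+v)$. ∎

**Theorem 6.2.** *Assume (A1)–(A3). If $\Sigma$ is nontrapping and $(\Sigma,\overline D\cap\Gamma_w)$ violates the shadow condition, then $\mathcal R_k$ lies in a meagre linear subspace of $H^s(\Sigma)$. This subspace contains $y(u)|_\Sigma$ for all $u\in C^\infty(\overline\Omega_s)+\mathcal U_k$ with $y(u)\ge0$ on $\Gamma$.*

*Proof:* The operator $P$ in (4.3) does not depend on the state. Let $Y$ and $\psi_0$ be given by Lemma 3.6(ii), and put

$$\mathcal V=\{h\in H^s(\Sigma)\mid Yh\in H^{s+1/2}(M)\}.$$

This is a proper subspace. It is the union of the closed sets $\{\|Yh\|_{H^{s+1/2}}\le j\}$, $j\in\mathbb N$, so it is meagre.

Let $u$ be as stated, $\theta=y(u)|_\Gamma$, and $w=\sigma\theta^4$. Then (4.5) holds with a smooth $f$. By (4.4), the bracket in (4.5) without $\mathcal Hw$ belongs to $H^s_{\rm loc}(M\setminus\overline D)$. Hence (4.3) gives

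$$\big(\theta-P(\varepsilon w)\big)|_\Sigma\in H^{s+1/2}(\Sigma).$$

Again by (4.4), $\psi_0\varepsilon w\in H^{t+1}(\Gamma_w)$, so $P(\psi_0\varepsilon w)\in H^{s+1}(M)$. The remaining part $P((1-\psi_0)\varepsilon w)$ is mapped by $Y$ to a smooth function. Thus $\theta|_\Sigma\in\mathcal V$. ∎

### 6.2. Box constraints and the temperature gradient

**Theorem 6.3.** *Assume (A1)–(A3), let $(\overline\Sigma,\Gamma_h)$ satisfy the shadow condition, and let $k=2$. Let $\bar u\in C^\infty(\overline\Omega_s)$ satisfy $0\le u_a\le\bar u\le u_b$ in $\Omega_s$, and $u_a+\delta_0\le\bar u\le u_b-\delta_0$ in $D$ for some $\delta_0>0$. Then, for every $h$ sufficiently close to $y(\bar u)|_\Sigma$ in $H^s(\Sigma)$, there is $u\in\bar u+\mathcal U_2$ with*

$$u_a\le u\le u_b,\qquad y(u)|_\Sigma=h,\qquad\|u-\bar u\|_{L^\infty(\Omega_s)}\le c\,\|h-y(\bar u)\|_{H^s(\Sigma)} .$$

*Proof:* The trace $\bar\theta=y(\bar u)|_\Gamma$ is positive by Theorem 4.1. It belongs to $H^s(\Gamma)$ by Lemma 4.3 with $v=0$ and $f=E^*\bar u$. Apply Corollary 5.3 with $e=0$, put $u=\bar u+v$, and use $H^2(\Omega_s)\subset L^\infty(\Omega_s)$. ∎

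**Theorem 6.4.** *Suppose that $D$ meets both $\Omega_c$ and $\operatorname{int}B$. Then Theorems 6.1–6.3 remain true if $y(u)|_\Sigma$ is replaced by $(\partial_ny(u))_g|_\Sigma$, and both $H^s_+(\Sigma)$ and $H^s(\Sigma)$ are replaced by $H^{s-1}(\Sigma)$.*

*Proof:* In the gas, $y=E\theta$. Hence $(\partial_ny)_g=O\theta$ with an elliptic pseudodifferential operator $O$ of order 1 on $\Gamma_r$. By pseudolocality, applying $O$ lowers all exponents on $M\setminus\overline D$ in (4.4), in (5.2), and in the proof of Theorem 6.2 by one. It replaces $P_\pm$ by the elliptic operators $O_{MM}P_\pm\in I^{-m}(\chi_\pm)$, to which Lemma 3.6 applies as before.

Since $\Gamma'=\Gamma$, the density argument and the choice of $\bar\theta$ only require that every $g\in H^{s-1}(\Sigma)$ equals $(O\theta)|_\Sigma$ for some positive $\theta\in H^s(\Gamma)$. To obtain $\theta$, extend $g$ to $\Gamma_r$ with $\int_{\Gamma_r}\kappa_gg=0$, solve the Neumann problem in $\Omega_g$, and add a large constant. On $\Gamma_0$, put $\theta=1$. ∎

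**Remark 6.5.** Consider (P) with the tracking term $\frac12\|(\partial_ny)_g-z_d\|^2_{L^2(\Sigma)}$, with $\Sigma\subset\Gamma_w$, and with $u_a=u_b=\bar u$ outside $D$. Under the assumptions of Theorems 6.3 and 6.4, the optimal value is $O(\nu)$ as $\nu\to0$ for all $z_d$ in a ball of $H^5(\Sigma)$. In the empty cavity, Theorem 4.4 shows that it stays away from zero for each $z_d\in H^5(\Sigma)$ outside a compact set.

## 7. Examples

For small targets, the shadow condition involves a single step.

**Corollary 7.1.** *Let $\operatorname{diam}\Sigma<d_0$, with $d_0$ from Lemma 3.2. If, for every covector over $\overline\Sigma$, at least one of the points $z_\pm$ belongs to $\Gamma_h$, then $\mathcal R_k=H^s_+(\Sigma)$. If, for some covector over $\Sigma$, neither point belongs to $\overline D$, then $\mathcal R_k$ is meagre in $H^s(\Sigma)$.*

*Proof:* If $\gamma$ lies over $\overline\Sigma$, then $\tau^{\pm1}\gamma$ do not. Now apply Theorems 6.1 and 6.2. ∎

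For a small target on the body, the sufficient condition says that every tangent line at a point of $\overline\Sigma$ meets the heated part of the wall.

**Example 7.2.** Let $B$ and $C$ be concentric balls with radii $R_1<R_2$. Let $M=\Gamma_b$ and $\Gamma_h=\Gamma_w$, and let $D$ contain a small ball inside $B$. By Definition 3.1, $\tau$ moves a covector along its great circle through the angle $2\arccos(R_1/R_2)\in(0,\pi)$. Every forward orbit therefore leaves every open hemisphere. Hence $\mathcal R_0=H^5_+(\Sigma)$ whenever $\overline\Sigma$ lies in an open hemisphere.

Finally, we regard the body as a design element. The heater and the target are given, and only the body is chosen.

**Theorem 7.3.** *Let $\Omega$ and $C$ be as in (A1), and let $\Sigma\subset\Gamma_w$ and $D\subset\overline\Omega_c$ be as in (A3). Suppose that the tangent plane at some $x_*\in\Gamma_h$ does not meet $\overline\Sigma$. Let $B$ be the closed ball with center $q_\delta=x_*+2\delta n(x_*)$ and radius $\delta$. Then $(\overline\Sigma,\Gamma_h)$ satisfies the shadow condition for all sufficiently small $\delta>0$. Consequently, $\mathcal R_k=H_+^{k+4}(\Sigma)$ for all $k\ge0$ and all coefficients satisfying (A2).*

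If $C$ is strictly convex, the assumption holds at every $x_*\in\Gamma_h$. The heater may then be an arbitrarily small neighborhood of $x_*$, and $\Sigma$ may be the whole wall outside a slightly larger neighborhood.

*Proof:* For small $\delta$, we have $B\subset C$. On $\overline\Sigma$, the function $n(x_*)\cdot(x-x_*)$ is positive. So is $n(x)\cdot(x_*-x)$, since otherwise the tangent plane at $x$ would support $C$ at $x_*$ and hence coincide with the tangent plane there. By compactness,

$$n(x_*)\cdot(x-x_*)\ge c_0,\qquad n(x)\cdot(x_*-x)\ge c_0\qquad(x\in\overline\Sigma)\tag{7.1}$$

with some $c_0>0$. All constants below are independent of $\delta$.

Along a ray from $x\in\overline\Sigma$ through $B$, the height over the tangent plane at $x_*$ decreases at a rate bounded away from zero, and it is at most $3\delta$ on $B$. The ray therefore leaves $C$ at a point $x_*+O(\delta)$, and it does so uniformly transversally. For small $\delta$, both $\chi_\pm\gamma$ thus lie over $\Gamma_h$ whenever $\gamma$ lies over $\overline\Sigma$. It remains to show that every forward orbit leaves $\overline\Sigma$.

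Suppose that $\gamma_i=\tau^i\gamma=(x_i,\xi_i)$ lies over $\overline\Sigma$ for $0\le i\le J$. For $0\le i<J$, write

$$(z_i,\zeta_i)=\chi_+\gamma_i=\chi_-\gamma_{i+1},\qquad e_i=\zeta_i/|\zeta_i| .$$

We first claim that

$$e_i=e_{i-1}+O(\delta)\qquad(1\le i<J).\tag{7.2}$$

Form $c_\pm$ and $\eta_\pm$ for the unit covector $(x_i,\xi_i/|\xi_i|)$. By (7.1), $c_\pm=O(1)$ and $c_+-c_-=O(\delta)$, so $\eta_+-\eta_-=O(\delta)$. The vectors $e_i$ and $e_{i-1}$ are the normalizations of $-\pi_{z_i}\eta_+$ and $-\pi_{z_{i-1}}\eta_-$, and these two projections differ by $O(\delta)$. Their lengths are bounded from below, because $|\eta_\pm|\ge1$ and $\eta_\pm$ is orthogonal to a uniformly transversal chord. This proves (7.2).

By Lemma 3.2, $\gamma_{i+1}=\chi_+(z_i,\zeta_i)$ and $\gamma_i=\chi_-(z_i,\zeta_i)$. Hence, with $\ell=\ell_{z_i,e_i}$,

$$\ell(x_{i+1})-\ell(x_i)=\max_B\ell-\min_B\ell\ \ge\ \ell(q_\delta+\delta e_i)-\ell(q_\delta-\delta e_i)=\frac{2\delta}{n(z_i)\cdot(q_\delta-z_i)}\ge c_1>0,$$

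since $|q_\delta-z_i|=O(\delta)$.

Put $X(x)=(x-x_*)/\big(n(x_*)\cdot(x-x_*)\big)$. By (7.1), $X$ is bounded on $\overline\Sigma$, and $\ell=e_i\cdot X+O(\delta)$ there. Summing over $i$ and using (7.2), we obtain

$$2\max_{\overline\Sigma}|X|\ \ge\ e_0\cdot\big(X(x_J)-X(x_0)\big)\ \ge\ c_1J-c_2J^2\delta .$$

Fix $J$ with $c_1J>2\max_{\overline\Sigma}|X|+1$. For $c_2J^2\delta<1$, this is a contradiction. Thus every forward orbit leaves $\overline\Sigma$ within $J$ steps, and (3.3) holds with the sign $+$. Theorem 6.1 gives the last assertion. ∎
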